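# Discrete-Time Matrix-Weighted Consensus with Local Update Rates: An Exponentially Small Margin under Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether the local update rates $\alpha_i=(\|\mathbf D_i\|+\beta)^{-1}$, which Tran, Trinh and Ahn use for matrix-weighted consensus on a fixed graph, can be recomputed from the current graph when an undirected, jointly connected topology switches. For scalar weights they can, by classical results. We show that for symmetric positive definite weights in dimension $d\ge2$ they cannot. Three agents can already diverge. For fixed $\beta>0$ and large $n$, a network of $n$ agents can diverge under a long periodic switching signal even though every edge weight is within $e^{-\Omega(n)}$ of the identity. A converse theorem shows that, for fixed $\beta$ and any fixed degree bound $\Delta\ge2$, the largest tolerable deviation from the identity is $e^{-\Theta(n)}$. Without a degree bound, it lies between $n^{-O(n)}$ and $e^{-\Omega(n)}$.

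## I. Introduction

An agent running a consensus protocol needs an update rate, and the simplest local choice is to normalize by its own current degree. With scalar weights this gives the nearest-neighbor rule, which reaches a consensus over undirected, jointly connected switching graphs [3], [4]. The proofs use the fact that each new state is a convex combination of old ones.

Matrix weights [2] destroy this property. Tran, Trinh and Ahn [1] nevertheless prove two discrete-time results for symmetric weights. On a fixed graph with a positive spanning tree, the local rates $(\|\mathbf D_i\|+\beta_i)^{-1}$ give a consensus, where $\mathbf D_i$ is the sum of the weights at agent $i$ and $\beta_i>0$ [1, Theorem 1]. On jointly connected switching graphs, a common rate below the reciprocal of the largest Laplacian norm gives the average consensus [1, Theorem 3]. The second result needs a bound valid for the whole network at all times. Its natural improvement would be to use the rates of the first.

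Switching and asynchronous matrix-weighted networks are also studied in [5], [6]. Divergence is known for non-symmetric weights that rotate by large angles [7]. The closest negative result for degree normalization is due to Olshevsky and Tsitsiklis [8], who show that the scalar nearest-neighbor rule has no common quadratic Lyapunov function, although it converges. We know of no earlier instability example or robustness margin for the local rates of [1] under switching.

Our results, for $d\ge2$ and a common $\beta>0$, are the following.

- First, whenever $2^{16-n/(28(\beta+2))}\le\varepsilon<1$, we construct a divergent, periodic, jointly connected network of $n$ agents. It has at most two edges at a time. Its weights come from four symmetric positive definite matrices within $\varepsilon$ of the identity.
- Second, we prove consensus below an explicit threshold on $\varepsilon$. For fixed $\beta$ and a fixed degree bound $\Delta\ge2$, the two results match up to a constant factor in the exponent.
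- Third, when the weights may be far from the identity, we give a three-agent example that diverges although its graph is connected at every instant.

The construction adapts the amplification idea of Moore and Shannon [9] and Valiant [10]. It reuses the same agents at every call, as the small-width programs for the coin problem reuse states [11]. The additional steps are to realize this amplification on undirected graphs and to turn it into instability with symmetric weights. The converse uses exponentially weighted sorted states, as in Hendrickx and Tsitsiklis [12], and is related to Chazelle's bounds on the total motion of scalar systems [13].

Section II formulates the problem. Sections III and IV give the divergence and consensus results. Section V presents the three-agent example, and Section VI concludes.

## II. Preliminaries and Problem Formulation

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. The indicator vector of a set $S$ is $\mathbf 1_S$. Throughout, $d\ge2$. The plane of the first two coordinates of $\mathbb R^d$ is identified with $\mathbb C$. For an integer $h$, let $\mathbf P_h$ be the orthogonal projector of $\mathbb R^d$ onto the line at angle $h\pi/3$ in this plane.

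### A. Switching Matrix-Weighted Graphs

At time $k$, the agents $1,\dots,n$ interact over an undirected graph with edge set $\mathcal E(k)$ and neighbor sets $\mathcal N_i(k)$. Each edge has a symmetric positive definite weight $\mathbf A_{ij}(k)=\mathbf A_{ji}(k)\in\mathbb R^{d\times d}$. Put $\mathbf D_i(k)=\sum_{j\in\mathcal N_i(k)}\mathbf A_{ij}(k)$.

**Assumption 1 (Joint connectedness).** The weighted graph takes finitely many values. Time can be divided into consecutive intervals of bounded length, on each of which the union of the graphs is connected.

For positive definite weights, this is the switching hypothesis of [1, Theorem 3].

### B. Problem Formulation

Fix $\beta>0$. Agent $i$ updates its state $\mathbf x_i\in\mathbb R^d$ by

$$
\mathbf x_i(k+1)=\mathbf x_i(k)+\alpha_i(k)\sum_{j\in\mathcal N_i(k)}\mathbf A_{ij}(k)\big(\mathbf x_j(k)-\mathbf x_i(k)\big),\qquad
\alpha_i(k)=\frac1{\|\mathbf D_i(k)\|+\beta}. \tag{1}
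$$

**Assumption 2 (Nearly scalar weights).** At all times, every agent has at most $\Delta$ neighbors, and every edge weight satisfies $(1-\varepsilon)\mathbf I\preceq\mathbf A_{ij}(k)\preceq\mathbf I$.

The *margin* $\varepsilon^*(n,\Delta,\beta)$ is the supremum of those $\varepsilon\in[0,1)$ for which Assumptions 1 and 2 guarantee that all agents converge to a common point from every initial state. Our bounds on it do not depend on $d$.

A network *diverges* if $\max_{i,j}\|\mathbf x_i(k)-\mathbf x_j(k)\|$ grows at least geometrically for every initial state outside a proper linear subspace. The following lemma allows us to work with limits of networks.

**Lemma 1.** Suppose that the one-period transition matrices of a sequence of periodic networks converge to a matrix $\mathbf M$ with $\rho(\mathbf M)>1$. Then all but finitely many of these networks diverge.

*Proof.* By continuity, all but finitely many of the matrices have an eigenvalue $\lambda$ with $|\lambda|>1$. Take one such network, with period $T$ and left eigenvector $\mathbf y$. Consensus states are fixed by (1), so $\mathbf y^*$ annihilates them. Hence
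$$|\lambda|^k|\mathbf y^*\mathbf x(0)|=|\mathbf y^*\mathbf x(kT)|\le C\max_{i,j}\|\mathbf x_i(kT)-\mathbf x_j(kT)\|$$
for a constant $C$. One step increases the disagreement by at most a constant factor, so the growth also holds at intermediate times. ∎

## III. Divergence under Nearly Scalar Matrix Weights

We first build a scalar network whose output is exponentially sensitive to one weight. We then replace that weight by matrices.

### A. Clusters with Adjustable Mass

Let
$$a_1=\frac1{1+\beta},\qquad a_2=\frac1{2+\beta},\qquad \theta=\frac{a_2}{a_1}=1-\frac1{\beta+2}.$$

A *plain step* is a step of (1) whose graph is a single edge or a path of two edges, with weights $\mathbf I$. The endpoints use the rate $a_1$. The middle agent, if there is one, uses $a_2$. A plain step acts on the agents by an $n\times n$ stochastic matrix.

An *operation on* a set $X$ is a limit of finite products of plain steps involving only agents of $X$. The operations on $X$ form a compact set closed under multiplication.

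We say that $X$ *is at* $\mathbf u$ if all its agents have state $\mathbf u$. We say that $X$ *has mass* $\mu$ if it has an agent $j$, called the *port*, and an operation on $X$, called *gathering*, with the following property. Whenever $X\setminus\{j\}$ is at $\mathbf u$ and $j$ is at $\mathbf u+\mathbf v$, gathering puts $X$ at $\mathbf u+\mathbf v/\mu$. One set can have several masses, obtained by different gatherings.

**Lemma 2.**

1. Replacing the states in a set $X$ by their average is an operation on $X$. In particular, $X$ has mass $|X|$.
2. Let $X,Y$ be disjoint sets, each with at least two agents, that have masses $\mu,\nu\ge2$. For each $\kappa\in\{1,\theta,\theta^{-1}\}$, there is an operation on $X\cup Y$ that takes $X$ at $\mathbf u$ and $Y$ at $\mathbf v$ to the common point $(\kappa\mu\mathbf u+\nu\mathbf v)/(\kappa\mu+\nu)$.
3. Every nonempty set of even size has a *light* mass $\mu\in[2,\,2/(1-\theta))$. For every integer $t\ge1$, every set of at least $2t$ agents has a *heavy* mass $\nu\ge2\sum_{j=0}^{t-1}\theta^{-j}$. Any such masses satisfy $\mu/(\mu+\nu)\le\theta^{t-1}$.

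*Proof.* See Appendix A. ∎

The operation in part 2 with $\kappa=1$ is called *merging*. By part 3, an arbitrarily large cluster of even size can be brought to a cluster of fixed size while barely moving it. This is impossible with a common rate, which preserves the centroid.

### B. Nested Switching Signal

Set
$$t=1+\lceil13(\beta+2)\rceil,\qquad m=2t,\qquad J=\lfloor n/m\rfloor-2,$$
and suppose that $J\ge1$. Then

$$m\le28(\beta+2),\qquad \theta^{t-1}\le e^{-13}. \tag{2}$$

Divide the agents into blocks $B_0,\dots,B_J$ of size $m$ and a last block $B_{J+1}$ of size at least $m$. Put $H_\ell=B_0\cup\dots\cup B_\ell$.

A *marked step* between agents $i$ and $j$, with weight $\mathbf A$, is the simultaneous update

$$\mathbf x_i\leftarrow\mathbf x_i+a_1\mathbf A(\mathbf x_j-\mathbf x_i),\qquad
\mathbf x_j\leftarrow\mathbf x_j+a_1\mathbf A(\mathbf x_i-\mathbf x_j). \tag{3}$$

It is a step of (1) whenever $\mathbf A$ is symmetric positive definite with $\|\mathbf A\|=1$.

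Given positive integers $N_1,\dots,N_J$, we define routines $\mathcal T_\ell$ acting on $H_\ell\cup B_{\ell+1}$. The routine $\mathcal T_0$ gives $B_0$ its light mass and $B_1$ its heavy mass, makes a marked step between their ports, and gathers each block. For $\ell\ge1$, the routine $\mathcal T_\ell$ has three stages:

1. Merge $H_{\ell-1}$, with its light mass, and $B_{\ell+1}$, with its heavy mass.
2. Run $\mathcal T_{\ell-1}$ exactly $N_\ell$ times. This acts only on $H_{\ell-1}\cup B_\ell$.
3. Average $H_\ell$.

Suppose that $H_\ell$ and $B_{\ell+1}$ are each at a single point before $\mathcal T_\ell$. By induction, the same holds afterwards, whatever weights the marked steps use. We call the difference between these two points the *gap*.

For now, let the states lie in $\mathbb C$, and let every marked weight in (3) be multiplication by one number $w\in\mathbb C$.

**Lemma 3.** The routine $\mathcal T_J$ multiplies the gap by a polynomial $r_J(w)$. For every $w_0\in(0,1]$, the integers $N_1,\dots,N_J$ can be chosen so that
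$$|r_J'(w_0)|\ge 2^J/400 .$$

*Proof.* See Appendix B. ∎

### C. Divergence Analysis

For real $w\in(0,1]$, all updates are convex combinations, so $|r_J(w)|\le1$. By Cauchy's estimate, however, Lemma 3 forces $|r_J(w)|>1$ at some complex $w$ exponentially close to $w_0$. On any single vector, a symmetric matrix can imitate multiplication by this $w$. These observations lead to the main result.

**Theorem 1.** Let $d\ge2$, $\beta>0$, and
$$2^{\,16-n/(28(\beta+2))}\le\varepsilon<1 .$$
There is a periodic network of $n$ agents that satisfies Assumption 1 and diverges under (1). Each of its graphs has at most two edges, and all its weights belong to
$$\{\mathbf I,\ \mathbf I-\varepsilon\mathbf P_0,\ \mathbf I-\varepsilon\mathbf P_1,\ \mathbf I-\varepsilon\mathbf P_2\}.$$
In particular, it satisfies Assumption 2 with $\Delta=2$.

*Proof.* See Appendix C. ∎

**Remark 1.** Scaling down all the rates does not help. The proof uses only $0<a_1<1$, $0<a_2\le1/2$, and the value of $a_2/a_1$. Theorem 1 therefore holds unchanged for the rates $c/(\|\mathbf D_i(k)\|+\beta)$ with any $c\in(0,1]$.

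**Remark 2.** The period of the example is at least exponential in $n$, which Assumption 1 permits. We make no claim about short periods, and the constants are not optimized.

## IV. Consensus under Nearly Scalar Matrix Weights

This section shows that, on graphs of bounded degree, Theorem 1 cannot be improved beyond a constant factor in the exponent.

### A. Lyapunov Function

Let $n\ge2$ and $\Delta\ge1$. We use either of two choices of constants:

$$R=\frac{2(\Delta+\beta)}{\min\{1,\beta\}},\qquad \varepsilon_0=\frac{R^{-n/2}}{n\Delta}\qquad(\text{any }\beta>0), \tag{4}$$

$$R=1+\frac{2\Delta}{\beta},\qquad \varepsilon_0=\frac{\Delta^2R^{-n/2}}{6\beta^2}\qquad(\beta\ge\Delta). \tag{5}$$

Put $h(r)=(1-R^{-r})(1-R^{r-n})$ for $0\le r\le n$. This function is concave, takes values in $[0,1]$, and vanishes at $0$ and $n$. For $\xi\in\mathbb R^n$ with sorted entries $\xi_{[1]}\ge\dots\ge\xi_{[n]}$, define

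$$F(\xi)=\int_{\mathbb R}h\big(|\{i:\xi_i>u\}|\big)\,du=\sum_{r=1}^n\big(h(r)-h(r-1)\big)\xi_{[r]}. \tag{6}$$

The coefficients in the sum decrease with $r$. By the rearrangement inequality, $F$ is a maximum of linear forms, so it is subadditive and positively homogeneous. It is unchanged by adding a constant to all entries, and $0\le F(\xi)\le\sum_i|\xi_i|$.

**Lemma 4.** With either (4) or (5), there is a constant $\gamma>4\varepsilon_0/(1+\beta)$ with the following property. Let $\mathbf W$ be the $n\times n$ matrix of (1) with unit scalar weights, on any graph with edge set $\mathcal E$ and degrees at most $\Delta$. Then
$$F(\mathbf W\xi)\le F(\xi)-\gamma\sum_{\{i,j\}\in\mathcal E}|\xi_i-\xi_j|\qquad\text{for all }\xi\in\mathbb R^n .$$

*Proof.* See Appendix D. ∎

### B. Convergence Analysis

The decrease in Lemma 4 is linear in the edge lengths. It can therefore absorb a small relative perturbation of every weight.

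**Theorem 2.** Suppose that Assumptions 1 and 2 hold with $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is given by (4), or by (5) if $\beta\ge\Delta$. Then, from every initial state, each agent travels a finite total distance under (1), and all agents converge to a common point.

*Proof.* See Appendix E. ∎

**Corollary 1.** Let $d\ge2$.

1. For fixed $\beta>0$ and $\Delta\ge2$, we have $\varepsilon^*(n,\Delta,\beta)=e^{-\Theta(n)}$ as $n\to\infty$.
2. For $\beta\ge\Delta\ge2$,
$$\frac{n}{81\beta}-12\ \le\ \ln\frac1{\varepsilon^*(n,\Delta,\beta)}\ \le\ \frac{n\Delta}{\beta}+\ln\frac{6\beta^2}{\Delta^2}.$$
3. For fixed $\beta>0$ and unrestricted degrees, $n^{-O(n)}\le\varepsilon^*(n,n-1,\beta)\le e^{-\Omega(n)}$.

*Proof.* Theorems 1 and 2 give $\varepsilon_0\le\varepsilon^*\le2^{16-n/(28(\beta+2))}$. Parts 1 and 3 follow from (4). Part 2 follows from (5), using $\ln(1+u)\le u$ and $\beta+2\le2\beta$. ∎

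**Remark 3.** By Theorem 1, tolerating a fixed $\varepsilon>0$ requires $\beta$ to grow at least linearly with $n$. Thus $\beta$ cannot be chosen independently of the network size.

**Remark 4.** A local remedy is to normalize edges, in the manner of Metropolis weights [14]. Replace $\mathbf A_{ij}$ by $\mathbf A_{ij}/(2\max\{\|\mathbf D_i\|,\|\mathbf D_j\|\}+\beta)$. The new Laplacian and block-degree matrix satisfy $\tilde{\mathbf L}\preceq2\tilde{\mathbf D}\prec\mathbf I$. Under Assumption 1, [1, Theorem 3] then applies with the common rate $1$.

## V. A Three-Agent Example

Theorem 1 needs many agents. Far from the identity, three suffice.

**Theorem 3.** For all $d\ge2$ and $\beta>0$, there is a three-agent network of period $8$ that diverges under (1). Its weights are symmetric positive definite, and its graph is connected at every instant.

*Proof.* Let $\mathbf Q=\mathbf e_2\mathbf e_2^\top$. On a path $i$–$j$–$l$, use the weights
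$$\mathbf A_{ij}=K^2\mathbf Q+\mathbf I,\qquad \mathbf A_{jl}=K(\mathbf I-\mathbf P)+\mathbf I,$$
where $\mathbf P$ is zero or a rank-one orthogonal projector. As $K\to\infty$, the update matrix converges to that of
$$\mathbf x_i\leftarrow\mathbf x_i+\mathbf Q(\mathbf x_j-\mathbf x_i),\quad
\mathbf x_j\leftarrow\mathbf x_j+\mathbf Q(\mathbf x_i-\mathbf x_j),\quad
\mathbf x_l\leftarrow\mathbf x_j+\mathbf P(\mathbf x_l-\mathbf x_j).$$
In this limit, agents $i$ and $j$ do not move if both lie on the first axis.

Start from $(\mathbf x_1,\mathbf x_2,\mathbf x_3)=(\mathbf 0,\mathbf e_1,\mathbf 0)$. Use the path $1$–$2$–$3$ three times, with $\mathbf P=\mathbf P_1,\mathbf P_2,\mathbf P_3$. Each step halves $\mathbf x_3-\mathbf x_2$ and turns it by $\pi/3$, so it changes from $-\mathbf e_1$ to $\mathbf e_1/8$. Next use the path $3$–$1$–$2$ with $\mathbf P=\mathbf 0$. The state becomes $(\mathbf 0,\mathbf 0,\tfrac98\mathbf e_1)$.

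Repeat these four steps with agents $2$ and $3$ exchanged. The state is then $81/64$ times the initial one, so the limiting period matrix has the eigenvalue $81/64$. By Lemma 1, the network diverges for a sufficiently large $K$. ∎

## VI. Conclusion

The switching theorem of [1] cannot be extended to the local rates that [1] uses on fixed graphs. For fixed $\beta$ and a fixed degree bound $\Delta\ge2$, these rates tolerate a deviation from identity weights of only $e^{-\Theta(n)}$, whereas a suitable common rate tolerates arbitrary symmetric positive definite weights. We have not determined the constant in the exponent. For unrestricted degrees, our bounds leave a factor $\log n$ in the exponent open.

## Appendix

### A. Proof of Lemma 2

1) A single-edge plain step is a symmetric matrix with eigenvalues $1$ and $1-2a_1\in(-1,1)$. Its powers converge to the orthogonal projector that averages the two endpoints. Multiply these projectors over the edges of a spanning tree of $X$. In finite dimension, the powers of a product of orthogonal projectors converge to the orthogonal projector onto the intersection of their ranges. Here that projector averages $X$.

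2) Make a plain step joining the two ports. Optionally, also join one port to another agent of its own set. That agent does not move, since it has the same state as its port, but the extra edge lowers the port's rate to $a_2$. The rates $(a,a')$ of the ports of $X$ and $Y$ can thus be $(a_1,a_1)$, $(a_1,a_2)$ or $(a_2,a_1)$.

After both sets are gathered, they are at
$$\mathbf u+\frac a\mu(\mathbf v-\mathbf u)\qquad\text{and}\qquad\mathbf v+\frac{a'}\nu(\mathbf u-\mathbf v).$$
This operation preserves $\kappa\mu\mathbf u+\nu\mathbf v$, where $\kappa=a'/a$. It multiplies $\mathbf v-\mathbf u$ by $1-a/\mu-a'/\nu\in(0,1)$. Any limit point of its powers is the required operation.

3) Let $X$ have at least two agents and mass $\mu\ge2$, and let $Y$ consist of two further agents. Suppose that all these agents are at $\mathbf u$, except for one agent of $Y$ at $\mathbf u+\mathbf v$. Average $Y$, and then apply part 2 with $\nu=2$. All agents end at $\mathbf u+\mathbf v/(2+\kappa\mu)$. Hence $X\cup Y$ has mass $2+\kappa\mu$.

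Starting from two agents and adding pairs with $\kappa=\theta$ gives the light masses. Starting from two or three agents and adding pairs with $\kappa=\theta^{-1}$ gives the heavy masses. Finally, $\nu\ge2(\theta^{1-t}-\theta)/(1-\theta)$, so
$$\frac{\mu}{\mu+\nu}\le\frac1{1+\theta^{1-t}-\theta}\le\theta^{t-1}.\qquad∎$$

### B. Proof of Lemma 3

*1) The recursion.* Start with $H_\ell$ at $0$ and $B_{\ell+1}$ at $1$. After $\mathcal T_\ell$, write the gap as $r_\ell=1-s_\ell$ and the position of $B_{\ell+1}$ as $1-q_\ell$. By linearity and translation invariance, these numbers describe $\mathcal T_\ell$ for any two starting points.

Let $\mu,\nu$ be the light and heavy masses used at the start of $\mathcal T_\ell$, and put $\eta_\ell=\mu/(\mu+\nu)$. This number does not depend on $w$. By Lemma 2 and (2), $0<\eta_\ell\le\eta:=e^{-13}$. For $\ell=0$,
$$s_0=a_1w\Big(\frac1\mu+\frac1\nu\Big),\qquad q_0=\eta_0s_0 .$$

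Now let $\ell\ge1$, and write $N=N_\ell$, $r=r_{\ell-1}$ and $g=1-\eta_\ell$. Stage 1 puts $H_{\ell-1}$ and $B_{\ell+1}$ at $g$, and leaves $B_\ell$ at $0$. After stage 2, the block $B_\ell$ is at $gq_{\ell-1}\sum_{j<N}r^j$, and $H_{\ell-1}$ is at that point plus $gr^N$. In stage 3, the set $H_{\ell-1}$ has relative size $\lambda=\ell/(\ell+1)\in[1/2,1)$. Therefore

$$q_\ell=\eta_\ell,\qquad s_\ell=\eta_\ell+(1-\eta_\ell)\Big(q_{\ell-1}\sum_{j=0}^{N-1}r^j+\lambda r^N\Big). \tag{7}$$

In particular, each $r_\ell$ is a polynomial in $w$. Wherever $s_{\ell-1}\ne0$, equation (7) reads $s_\ell=\Phi(s_{\ell-1})$, with

$$\Phi(s)=\eta_\ell+(1-\eta_\ell)\Big[p(s)\big(1-(1-s)^N\big)+\lambda(1-s)^N\Big]. \tag{8}$$

Here $p(s)=\eta_0$ if $\ell=1$, and $p(s)=\eta_{\ell-1}/s$ if $\ell\ge2$. In both cases $p(s_{\ell-1})=q_{\ell-1}/s_{\ell-1}$, and $p'(s)\le0$ for $s>0$.

*2) Choice of $N_\ell$.* From now on, everything is evaluated at $w_0$. Put $\tau=1/200$, so that $\eta\le\tau^2/8$. We maintain the bounds

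$$0<s_\ell\le\tfrac23,\qquad q_\ell/s_\ell\le\tau/4. \tag{9}$$

They hold for $\ell=0$, because $\mu\ge2$, $\nu\ge6$ and $\eta_0\le\eta$.

Suppose that they hold for $\ell-1$. Write $s=s_{\ell-1}$, $r=1-s\in[1/3,1)$ and $p=p(s)$. Choose $N=N_\ell$ to be the largest integer with $r^N\ge\tau$. Then $N\ge4$, and $y:=r^N$ lies in $[\tau,3\tau)$. By (8),

$$\tau/2\le s_\ell\le\eta+\tau/4+3\tau<\tfrac23. \tag{10}$$

Also $q_\ell/s_\ell\le2\eta/\tau\le\tau/4$. This proves (9) for $\ell$.

*3) Amplification.* Let $\Gamma=(1-\eta_\ell)(\lambda-p)y$. Then $\Gamma\ge0.49\,\tau$, while
$$\Phi(s)-\Gamma=\eta_\ell+(1-\eta_\ell)p\le\eta+\tau/4\le\Gamma .$$
Hence $\Phi(s)\le2\Gamma$.

Differentiating (8) and using $p'\le0$ gives $-\Phi'(s)\ge\Gamma N/r$. Since $s/r\ge\ln(1/r)$,
$$s|\Phi'(s)|\ge\Gamma\ln(1/y)\ge\Gamma\ln(200/3)\ge4\Gamma\ge2\Phi(s).$$
By the chain rule, the derivatives with respect to $w$ satisfy
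$$\frac{|s_\ell'|}{s_\ell}\ge2\,\frac{|s_{\ell-1}'|}{s_{\ell-1}} .$$
Finally, $s_0'/s_0=1/w_0\ge1$, and $s_J\ge1/400$ by (10). Thus $|r_J'(w_0)|\ge2^J/400$. ∎

### C. Proof of Theorem 1

The plane $\mathbb C$ is invariant under all the weights in the theorem, so it suffices to find an unstable eigenvalue there. By (2), $J\ge n/(28(\beta+2))-3$. Hence $\varepsilon2^J\ge2^{13}$, and in particular $J\ge1$.

*1) An expanding complex weight.* Apply Lemma 3 with $w_0=1-\varepsilon/2$. By Cauchy's estimate, there is a $w\in\mathbb C$ with $|w-w_0|=\varepsilon/4$ and
$$|r_J(w)|\ge\frac\varepsilon4\cdot\frac{2^J}{400}>3 .$$

*2) Symmetric weights.* For $b\in\mathbb C$, let $\mathbf A_b$ be the real symmetric map $z\mapsto w_0z+b\bar z$. On the plane, $\mathbf I-\varepsilon\mathbf P_h=\mathbf A_{b_h}$, where
$$b_h=-\frac\varepsilon2\,e^{2\pi\mathrm ih/3}.$$
The triangle with vertices $b_0,b_1,b_2$ contains the disc $|b|\le\varepsilon/4$.

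Allow each occurrence of a marked step in $\mathcal T_J$ to have its own weight $\mathbf A_b$, with $b$ in this triangle. The rate in (3) is kept at $a_1$. Then $\mathcal T_J$ acts on the gap by a real $2\times2$ matrix $\mathbf C$, which is real-affine in each $b$ separately.

Follow the trajectory with initial gap $1$ and complex weight $w$. If a marked step meets the relative state $z\ne0$, choose $b=(w-w_0)z/\bar z$, so that $\mathbf A_bz=wz$. If $z=0$, choose $b=0$. These weights reproduce the trajectory, so $\|\mathbf C\|>3$.

The norm $\|\mathbf C\|$ is convex in each $b$ separately. We can therefore move the parameters to vertices of the triangle, one at a time, without decreasing it. Every marked weight is now some $\mathbf I-\varepsilon\mathbf P_h$. These matrices are positive definite and have norm $1$, so every marked step is a step of (1).

*3) An unstable eigenvalue.* Write $\mathbf Cz=c_1z+c_2\bar z$. Conjugation by the rotation through $\pi/3$ permutes $\mathbf P_0,\mathbf P_1,\mathbf P_2$ and leaves all operations unchanged. Another admissible choice of marked weights therefore gives
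$$\tilde{\mathbf C}z=c_1z+c_2e^{2\pi\mathrm i/3}\bar z .$$
Direct computation gives
$$\operatorname{tr}(\mathbf C^2)-\operatorname{tr}(\mathbf C\tilde{\mathbf C})=3|c_2|^2,\qquad\det\mathbf C=|c_1|^2-|c_2|^2 .$$

Suppose that $\rho(\mathbf C)\le1$ and $\rho(\mathbf C\tilde{\mathbf C})\le1$. Then both traces lie in $[-2,2]$, and $|\det\mathbf C|\le1$. It follows that $|c_2|^2\le4/3$ and $|c_1|^2\le7/3$. This gives $\|\mathbf C\|\le|c_1|+|c_2|<3$, a contradiction.

The planar states in which $H_J$ and $B_{J+1}$ are each at one point form an invariant subspace. The gap identifies its quotient by the consensus states with $\mathbb C$. Hence one run of $\mathcal T_J$, or two consecutive runs, has a transition matrix $\mathbf M$ with $\rho(\mathbf M)>1$.

*4) A finite period.* The matrix $\mathbf M$ is a finite product of marked steps and operations. Approximate each operation by a finite product of plain steps, and repeat the resulting sequence periodically. By Lemma 1, a sufficiently accurate approximation diverges.

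It remains to check Assumption 1. The last stage of $\mathcal T_J$ gives every agent of $H_J$ a positive coefficient on every other agent of $H_J$. Its first stage gives every agent of $B_{J+1}$ a positive coefficient on some agent of $H_{J-1}$. These coefficients stay positive in accurate approximations. A positive coefficient requires a path in the union graph, so the union over one period is connected. ∎

### D. Proof of Lemma 4

First let $\xi=\mathbf 1_S$ with $|S|=r$, and let $c$ be the number of edges leaving $S$. If $c=0$, then $\mathbf W\xi=\xi$ and there is nothing to prove. Suppose that $c\ge1$.

Let $U$ be uniform on $(0,1)$, and put
$$Z_+=|\{j\notin S:(\mathbf W\xi)_j>U\}|,\qquad Z_-=|\{i\in S:(\mathbf W\xi)_i\le U\}|,\qquad Z=Z_+-Z_- .$$
By (6), $F(\xi)=h(r)$ and $F(\mathbf W\xi)=\mathbb E\,h(r+Z)$. Therefore

$$F(\xi)-F(\mathbf W\xi)=R^{-r}\big(\mathbb ER^{-Z}-1\big)+R^{r-n}\big(\mathbb ER^{Z}-1\big). \tag{11}$$

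Note that $R^{-r}+R^{r-n}\ge2R^{-n/2}$.

*Choice (4).* The diagonal entries of $\mathbf W$ and its entries on edges are at least $2/R$. Hence $Z\ge1$ when $U<2/R$, and $Z\le-1$ when $U\ge1-2/R$. It follows that $\mathbb ER^{\pm Z}\ge2$. Since $c\le n\Delta/2$, the right side of (11) is at least $2R^{-n/2}\ge4\varepsilon_0c$. Take $\gamma=4\varepsilon_0$.

*Choice (5).* The diagonal entries of $\mathbf W$ are at least $1/2$, so $Z_+$ and $Z_-$ are never both nonzero. Each of $\mathbb EZ_+$ and $\mathbb EZ_-$ is a sum of $c$ entries of $\mathbf W$ on edges, and thus lies in $[c/(\beta+\Delta),\,c/\beta]$.

For integers $z\ge0$, Bernoulli's inequality gives $R^z-1\ge(R-1)z$ and $R^{-z}-1\ge-(R-1)z/R$. Hence
$$\mathbb ER^{\pm Z}-1\ge(R-1)\Big(\frac1{\beta+\Delta}-\frac1{R\beta}\Big)c=\frac{2\Delta^2c}{\beta(\beta+\Delta)(\beta+2\Delta)}\ge\frac{\Delta^2c}{3\beta^3}.$$
The right side of (11) is therefore at least $4\varepsilon_0c/\beta$. Take $\gamma=4\varepsilon_0/\beta$.

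In both cases $\gamma>4\varepsilon_0/(1+\beta)$.

For a general $\xi$, let $S_r$ be nested sets indexing its $r$ largest entries. Then
$$\xi=\xi_{[n]}\mathbf 1+\sum_{r=1}^{n-1}\big(\xi_{[r]}-\xi_{[r+1]}\big)\mathbf 1_{S_r}.$$
Both $F(\xi)$ and $\sum_{\{i,j\}\in\mathcal E}|\xi_i-\xi_j|$ are additive along this decomposition. Since $\mathbf W\mathbf 1=\mathbf 1$ and $F$ is subadditive, the inequalities for the sets $S_r$ give the inequality for $\xi$. ∎

### E. Proof of Theorem 2

Let $\bar\alpha_i=(|\mathcal N_i(k)|+\beta)^{-1}$, and let $\mathbf W(k)$ be the matrix of Lemma 4 for the current graph. Then (1) becomes
$$\mathbf x(k+1)=(\mathbf W(k)\otimes\mathbf I)\mathbf x(k)+\mathbf f(k),\qquad
\mathbf f_i=\sum_{j\in\mathcal N_i}(\alpha_i\mathbf A_{ij}-\bar\alpha_i\mathbf I)(\mathbf x_j-\mathbf x_i).$$

Assumption 2 gives $\bar\alpha_i\le\alpha_i\le\bar\alpha_i/(1-\varepsilon)$. The eigenvalues of $\alpha_i\mathbf A_{ij}$ thus lie in $[(1-\varepsilon)\bar\alpha_i,\ \bar\alpha_i/(1-\varepsilon)]$. Since $\varepsilon\le\varepsilon_0\le1/2$, every edge satisfies $\|\alpha_i\mathbf A_{ij}-\bar\alpha_i\mathbf I\|\le2\varepsilon/(1+\beta)$. With $E(k)=\sum_{\{i,j\}\in\mathcal E(k)}\|\mathbf x_i(k)-\mathbf x_j(k)\|$, we obtain
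$$\sum_i\|\mathbf f_i(k)\|\le\frac{4\varepsilon}{1+\beta}E(k).$$

Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^d$, so that $\sqrt{\pi/2}\;\mathbb E|\mathbf g^\top\mathbf v|=\|\mathbf v\|$ for every $\mathbf v$. Define
$$V(\mathbf x)=\sqrt{\pi/2}\;\mathbb E\,F(\mathbf g^\top\mathbf x_1,\dots,\mathbf g^\top\mathbf x_n)\ge0 .$$
Lemma 4, the subadditivity of $F$, and the bound $F(\xi)\le\sum_i|\xi_i|$ give
$$V(\mathbf x(k+1))\le V(\mathbf x(k))-\Big(\gamma-\frac{4\varepsilon}{1+\beta}\Big)E(k).$$

The coefficient in parentheses is positive, so $\sum_kE(k)<\infty$. Since $\|\mathbf x_i(k+1)-\mathbf x_i(k)\|\le E(k)/\beta$, each agent travels a finite distance and converges. Since $E(k)\to0$, two agents that are adjacent infinitely often have the same limit. By Assumption 1, these pairs form a connected graph, so all the limits coincide. ∎

## References

[1] Q. V. Tran, M. H. Trinh, and H.-S. Ahn, "Discrete-time matrix-weighted consensus," arXiv:2006.15530, 2020.

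[2] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, 2018.

[3] A. Jadbabaie, J. Lin, and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[4] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[5] L. Pan *et al.*, "Consensus on matrix-weighted time-varying networks," arXiv:2001.11179, 2020.

[6] "Asynchronous vector consensus over matrix-weighted networks," arXiv:2412.15681, 2024.

[7] H.-S. Ahn, M. H. Trinh, and B.-H. Lee, "Consensus under misaligned orientations," arXiv:1709.02604, 2017.

[8] A. Olshevsky and J. N. Tsitsiklis, "On the nonexistence of quadratic Lyapunov functions for consensus algorithms," *IEEE Trans. Autom. Control*, vol. 53, 2008.

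[9] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, vol. 262, 1956.

[10] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, 1984.

[11] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," in *Proc. IEEE FOCS*, 2010.

[12] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[13] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM J. Control Optim.*, vol. 49, 2011.

[14] L. Xiao, S. Boyd, and S. Lall, "A scheme for robust distributed sensor fusion based on average consensus," in *Proc. IPSN*, 2005.
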